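# A statistical query lower bound for parallel perceptrons with a constant clear margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A single perceptron with margin $\gamma$ can be trained with $1/\gamma^2$ updates. The p-delta rule of Auer, Burgsteiner and Maass seeks such a "clear margin" for every member of a majority vote of $n$ perceptrons, and about $n/\gamma^2$ examples then suffice for generalization. We show that there is no comparable guarantee for the cost of training, as long as a rule learns from averages of limited precision (statistical queries). For every sufficiently small $\gamma$ and every $n\ge 1/\gamma$, the number of averages divided by their precision must be $n^{\Omega(1/(\sqrt\gamma\log(1/\gamma)))}$, whatever hypothesis the rule outputs. It follows that this cost is polynomial in $n$ if and only if the margin stays bounded away from zero. For votes that compute a union of halfspaces, our exponent is optimal up to the factor $\log(1/\gamma)$. For general votes the upper bound on the exponent is $O(1/\gamma)$. The lower bound applies to the batch p-delta rule with randomly rounded updates, and it has counterparts for online rules with sufficiently noisy weights and for kernel margins. The proof uses number fields of small discriminant to encode inputs so that many parity functions are computed with a margin that does not shrink as $n$ grows.

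*Keywords:* Parallel perceptrons; Committee machines; Margin; Statistical queries; Lower bounds

## 1. Introduction

For a single perceptron a margin $\gamma$ does two jobs. It bounds the number of examples that are needed, and it bounds the number of weight updates by $1/\gamma^2$ (Novikoff, 1962). Auer, Burgsteiner, and Maass (2008) brought the margin to the *parallel perceptron*, a majority vote of $n$ perceptrons. Their p-delta rule tries to keep every training input at distance $\gamma$ from each of the $n$ hyperplanes. It is meant for hardware of low precision, and they liken its scaling to that of the perceptron rule.

As regards the number of examples this comparison is justified: $n/\gamma^2$ examples suffice up to logarithmic factors (Anthony, 2007; see also Attias & Kontorovich, 2024). One would like to add a convergence theorem, for the p-delta rule or for some improvement of it. A modest goal would be a training cost of $g(\gamma)\,n^{C}$, with an arbitrary function $g$ and an absolute constant $C$.

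We show that no rule in the statistical query model of Kearns (1998) reaches this goal. Such a rule sees its data through $q$ averages of precision $\tau$. Let $Q(n,\gamma)$ be the least cost $q/\tau$ at which parallel perceptrons with $n$ perceptrons and clear margin $\gamma$ can be learned with expected error $1/4$. For sufficiently small $\gamma$ and all $n\ge1/\gamma$ we obtain

$$n^{\Omega\left(\frac{1}{\sqrt\gamma\,\log(1/\gamma)}\right)}\ \le\ Q(n,\gamma)\ \le\ n^{O(1/\gamma)}.$$

The lower bound is our contribution. It holds for a known input distribution in dimension at most $(\log n)/\gamma$, and for votes that compute a union of halfspaces. For such votes the upper bound improves to $n^{O(1/\sqrt\gamma)}$, so their exponent is $\gamma^{-1/2+o(1)}$.

The upper bounds rest on polynomial representations from Klivans and Servedio (2008), Shalev-Shwartz, Shamir, and Sridharan (2011), and Goel and Klivans (2019). For recent work on learning polyhedra with a margin see Patel and Vempala (2026).

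The closest earlier lower bounds are those of Klivans and Sherstov (2007) and Tiegel (2024) for intersections of halfspaces. In their constructions the margin tends to zero as the instance grows, which leaves room for a cost of $g(\gamma)n^C$. The same is true of the familiar bound $2^{\Omega(1/\gamma)}$ from parities of about $1/\gamma$ bits, which is superpolynomial in $n$ only when $\gamma=o(1/\log n)$. The hardness results of Gottlieb, Kaufman, Kontorovich, and Nivasch (2022) and of Diakonikolas, Kane, and Manurangsi (2019) restrict the form of the hypothesis. We know of no earlier lower bound for unrestricted hypotheses that forces the exponent of $n$ to grow with $1/\gamma$ when $\gamma$ is fixed and $n\to\infty$.

Our construction follows the pattern of the Merlin–Arthur protocol for inner products of Aaronson and Wigderson (2009), which Rubinstein (2018) refined with algebraic geometry codes. Each perceptron checks one possible message of the prover. In place of their codes we use number fields, as Lenstra (1986) and Guruswami (2003) did in coding theory. Totally real fields have also been used to obtain constant-cost protocols for point–line incidence (Goh & Hatami, 2026). Here they turn the check into a sum of squares that is either zero or large, which gives a clear margin on *every* input. The passage from parities to lower bounds for learning is standard (Blum et al., 1994).

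Section 2 contains the construction. Section 3 derives the lower bounds and applies them to the p-delta rule. Section 4 examines how close the exponent is to the truth, and Section 5 discusses what remains open. One lemma on lattices is proved in Appendix A.

## 2. Parallel perceptrons with a constant margin compute many parities

Let $Z$ be a finite subset of the unit ball of $\mathbb R^d$. A perceptron with weight vector $\boldsymbol\alpha$ outputs $1$ (it *fires*) if $\boldsymbol\alpha\cdot\mathbf z\ge0$, and $-1$ otherwise. A parallel perceptron with weight vectors $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_n$ outputs $1$ if at least half of its perceptrons fire, and $-1$ otherwise. It has *clear margin* $\gamma$ on $Z$ if

$$\|\boldsymbol\alpha_i\|=1\quad\text{and}\quad|\boldsymbol\alpha_i\cdot\mathbf z|\ge\gamma\qquad\text{for all } i \text{ and all }\mathbf z\in Z .$$

We call it *disjunctive* if $\lceil n/2\rceil-1$ of its perceptrons fire on all of $Z$. It then outputs $1$ exactly when one of the remaining perceptrons fires.

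For $w,x\in\{0,1\}^m$ let $\chi_w(x)=(-1)^{w\cdot x}$. We write $\log$ for the logarithm to base 2.

**Theorem 2.1.** *There is an absolute integer constant $B$ with the following property. Let $k\ge1$ be an integer, let $N\in\{1,2,4,\dots\}$, and put*

$$m=kN,\qquad L=kB^2,\qquad d=N(k+1)^2+1 .$$

*Then there is an injective map $x\mapsto\mathbf z(x)$ from $\{0,1\}^m$ into the unit ball of $\mathbb R^d$, with constant last coordinate, such that the following holds. For every $w\in\{0,1\}^m$ and every $n\ge2(2L+1)^N$, the function $\mathbf z(x)\mapsto\chi_w(x)$ is computed by a disjunctive parallel perceptron with $n$ perceptrons and clear margin $1/(16L^2)$.*

The margin does not depend on $N$. To achieve this we use one deep result (Golod & Shafarevich, 1964; see Roquette, 1967): *a real quadratic field in which at least eight primes ramify has an infinite Galois pro-2 extension that is unramified at all finite and infinite places.*

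We apply it to $\mathbb Q(\sqrt D)$ with $D=3\cdot5\cdot7\cdot11\cdot13\cdot17\cdot19\cdot29$. Since $D\equiv1\pmod 4$, this field has discriminant $D$. A finite 2-group has subgroups of every index that divides its order. So for each power of two $N\ge2$ there is a totally real field of degree $N$ with discriminant $D^{N/2}$. For $N=1$ we take $\mathbb Q$. In every case the discriminant is odd and at most $\Delta^N$, where $\Delta=12000$.

Let $\mathcal O$ be the ring of integers of this field. We identify $a\in\mathcal O$ with the vector $(a_1,\dots,a_N)$ of its real conjugates. Then $\mathcal O$ is a lattice in $\mathbb R^N$ that is closed under coordinatewise multiplication. We need three textbook properties of it.

- **(P1)** Every nonzero $a\in\mathcal O$ has $\prod_s|a_s|\ge1$. Hence $\|a\|_\infty\ge1$, and $\sum_s a_s^2\ge N$ by the inequality of arithmetic and geometric means.
- **(P2)** The trace $\operatorname{Tr}a=\sum_sa_s$ is an integer. The determinant of the bilinear form $\operatorname{Tr}(ab)$ on $\mathcal O$ is the discriminant. Since this is odd, the form is nondegenerate on $\mathcal O/2\mathcal O\cong\mathbb F_2^N$.
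- **(P3)** The dual lattice $\mathcal O^*$ is a fractional ideal whose norm is the reciprocal of the discriminant. Hence every nonzero $\xi\in\mathcal O^*$ has $\prod_s|\xi_s|\ge\Delta^{-N}$.

We put $B=42\Delta$. Lemma A.1 deduces from (P3) that every class of $\mathcal O/2\mathcal O$ contains an element $a$ with $\|a\|_\infty\le B$.

**Proof of Theorem 2.1.** *Step 1: a short summary of the inner product.* Choose a basis of $\mathcal O/2\mathcal O$ and its dual basis with respect to the form in (P2). Each of the two bases identifies $\{0,1\}^N$ with $\mathcal O/2\mathcal O$. Taking representatives from Lemma A.1, we obtain maps $X,W:\{0,1\}^N\to\mathcal O$ with

$$\|X(y)\|_\infty\le B,\qquad\|W(y')\|_\infty\le B,\qquad\operatorname{Tr}\big(W(y')X(y)\big)\equiv y'\cdot y\pmod 2$$

for all $y,y'$. Split $x$ and $w$ into blocks $x^1,\dots,x^k$ and $w^1,\dots,w^k$ of $N$ bits each, and define

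$$a(w,x)=\sum_{j=1}^kW(w^j)X(x^j)\ \in\ \mathcal O .$$

This element lies in $S=\{b\in\mathcal O:\|b\|_\infty\le L\}$, and

$$\chi_w(x)=1\iff\operatorname{Tr}a(w,x)\text{ is even}.\tag{1}$$

By (P1) every translate of $[0,1)^N$ contains at most one point of $\mathcal O$. Therefore $|S|\le(2L+1)^N$.

*Step 2: one perceptron for each value of the summary.* Fix $w$ and $b\in S$. For $s=1,\dots,N$ define vectors in $\mathbb R^{k+1}$ by

$$\mathbf v_s=\big(X(x^1)_s,\dots,X(x^k)_s,\ \sqrt L\big),\qquad \mathbf u_s=\big(W(w^1)_s,\dots,W(w^k)_s,\ -b_s/\sqrt L\big).$$

Both have squared norm at most $2L$, and $\mathbf u_s\cdot\mathbf v_s=a(w,x)_s-b_s$. Let

$$\mathbf z(x)=\frac1{\sqrt2}\left(\Big(\frac{\mathbf v_s\otimes\mathbf v_s}{2L\sqrt N}\Big)_{s\le N},\ 1\right),\qquad \boldsymbol\beta_{w,b}=\left(\Big(-\frac{\mathbf u_s\otimes\mathbf u_s}{2L\sqrt N}\Big)_{s\le N},\ \frac1{8L^2}\right).$$

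The vector $\mathbf z(x)$ depends only on $x$. It determines $x$, because the last row of $\mathbf v_s\otimes\mathbf v_s$ is $\sqrt L\,\mathbf v_s$. We have $\|\mathbf z(x)\|\le1$ and $0<\|\boldsymbol\beta_{w,b}\|\le\sqrt2$. Moreover

$$\boldsymbol\beta_{w,b}\cdot\mathbf z(x)=\frac1{4\sqrt2\,L^2}\left(\frac12-\frac1N\sum_{s=1}^N\big(a(w,x)_s-b_s\big)^2\right).\tag{2}$$

If $a(w,x)=b$, the bracket equals $1/2$. Otherwise $a(w,x)-b$ is a nonzero element of $\mathcal O$, and by (P1) the bracket is at most $-1/2$. So the perceptron with weight vector $\boldsymbol\beta_{w,b}/\|\boldsymbol\beta_{w,b}\|$ fires exactly when $a(w,x)=b$. Its margin on every input is at least $1/(16L^2)$.

*Step 3: the vote.* Take these perceptrons for all $b\in S$ of even trace. There are at least one and at most $n/2$ of them, and we repeat one until there are $\lfloor n/2\rfloor+1$. Add $\lceil n/2\rceil-1$ perceptrons with weight vector $(0,\dots,0,1)$, which always fire with margin $1/\sqrt2$. By (1) the resulting parallel perceptron computes $\chi_w$. ■

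From now on we write

$$\gamma_0=\frac1{16B^4},\qquad\kappa(\gamma)=\frac{1}{16B^2\sqrt\gamma\,\log(1/\gamma)} .$$

**Corollary 2.2.** *Let $0<\gamma\le\gamma_0$ and $n\ge1/\gamma$. Then there are $m$ with $2^m\ge n^{\kappa(\gamma)}$ and an encoding of $\{0,1\}^m$ as a set $Z$ in the unit ball of dimension $d\le(\log n)/\gamma$, such that each of the $2^m$ parities is computed on $Z$ by a disjunctive parallel perceptron with $n$ perceptrons and clear margin $\gamma$.*

**Proof.** Let $k=\lfloor1/(4B^2\sqrt\gamma)\rfloor\ge1$. Let $N$ be the largest power of two not exceeding $\log n/\log(1/\gamma)$. Then $L\le1/(4\sqrt\gamma)$, so the margin in Theorem 2.1 is at least $\gamma$. Also

$$2(2L+1)^N\le(\gamma^{-1/2}+2)^N\le\gamma^{-N}\le n .$$

Each of $k$ and $N$ is at least half of the number from which it was rounded down. Hence $m=kN\ge\kappa(\gamma)\log n$. Finally $d\le5Nk^2\le(\log n)/\gamma$. ■

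**Remark 2.3.** (a) With the ring $\mathbb Z^N$ in place of $\mathcal O$, a nonzero sum of squares in (2) could be as small as $1$. The margin would then be of order $1/(Nk^2)$, which tends to zero as $n$ grows. The number field removes this factor $N$.

(b) Since $m^2\ge Nd/5$, the number of parities is also at least $\exp\big(\Omega(\sqrt{d\log n/\log(1/\gamma)})\big)$ for the dimension $d$ of the construction.

## 3. Lower bounds for learning rules

In this section $\gamma,n,m,d$ and $Z$ are as in Corollary 2.2. Inputs are uniform on $Z$, and the target is $\chi_w$ for a uniformly random $w$. The learning rule knows all of this except $w$. It may output any function $h:Z\to\{-1,1\}$.

We write $\langle f,g\rangle=\mathbb E_{\mathbf z}f(\mathbf z)g(\mathbf z)$, so that the error of $h$ is $(1-\langle h,\chi_w\rangle)/2$. The parities form an orthonormal basis. Thus every $g:Z\to\mathbb R$ satisfies

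$$\mathbb E_w\langle g,\chi_w\rangle^2=2^{-m}\langle g,g\rangle.\tag{3}$$

We use the usual comparison with a run that receives no information about the target (Blum et al., 1994; for noisy updates see Abbe & Sandon, 2020). A *history* consists of the rule's own random choices and its observations so far. Total variation distance is denoted by $\operatorname{TV}$.

**Lemma 3.1.** *Suppose that a rule makes $T$ observations and then outputs $h$. For a given history let $P_w$ be the law of the next observation under the target $\chi_w$. Assume that for every history there is a law $P_*$, not depending on $w$, with $\mathbb E_w\operatorname{TV}(P_w,P_*)\le\delta$ for uniform $w$. Then*

$$\mathbb E\,|\langle h,\chi_w\rangle|\le2^{-m/2}+T\delta .$$

**Proof.** Consider the blind run in which each observation is drawn from $P_*$. It is independent of $w$. By (3) its output $h_*$ satisfies $\mathbb E|\langle h_*,\chi_w\rangle|\le2^{-m/2}$.

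Couple the true run to the blind run, using an optimal coupling of the next observations for as long as the histories agree. The probability that they first differ at step $t$ is at most the expectation of $\operatorname{TV}(P_w,P_*)$ at the blind history. That history is independent of $w$, so this expectation is at most $\delta$. Hence $h\neq h_*$ with probability at most $T\delta$. ■

### 3.1. Learning from averages

A rule *uses $q$ averages of precision $\tau\in(0,1]$* if its only access to the target $f$ consists of $q$ adaptively chosen functions $\varphi:Z\times\{-1,1\}\to[-1,1]$. For each of them it receives the value $v=\mathbb E_{\mathbf z}\varphi(\mathbf z,f(\mathbf z))$, randomly rounded to $\tau\lfloor v/\tau+\zeta\rfloor$ with a fresh uniform $\zeta\in[0,1)$.

These answers are within $\tau$ of the truth. Lower bounds for such rules therefore hold for all statistical query algorithms with tolerance $\tau$.

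**Theorem 3.2.** *A rule that uses $q$ averages of precision $\tau$ satisfies*

$$\mathbb E\,|\langle h,\chi_w\rangle|\le(1+q/\tau)\,n^{-\kappa(\gamma)/2}.$$

*In particular, expected error at most $1/4$ requires $q/\tau\ge\frac12n^{\kappa(\gamma)/2}-1$.*

**Proof.** Write $\varphi(\mathbf z,o)=\varphi_0(\mathbf z)+o\,\varphi_1(\mathbf z)$, where $|\varphi_1|\le1$. The true average is $\mathbb E\varphi_0+\langle\varphi_1,\chi_w\rangle$. Let $P_*$ be the law of the rounded value of $\mathbb E\varphi_0$.

When the same $\zeta$ is used, two numbers $v,v'$ are rounded differently with probability at most $|v-v'|/\tau$. By (3), Lemma 3.1 therefore applies with $\delta=2^{-m/2}/\tau$. It remains to use $2^m\ge n^{\kappa(\gamma)}$. ■

The same example limits the training of a *single* perceptron when the labels are not linearly separable.

**Corollary 3.3.** *Suppose that a rule uses $q$ averages of precision $\tau$. Suppose that for every labelling of $Z$, with probability at least $1/2$, its error exceeds that of the best single perceptron with clear margin $\gamma$ by at most $\varepsilon=1/(4n)$. Then*

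$$1+q/\tau\ \ge\ \varepsilon\,(4\varepsilon)^{-\kappa(\gamma)/2}.$$

**Proof.** For $w\ne0$, half of the inputs are positive. The at most $n$ perceptrons from Step 2 that are used for $\chi_w$ cover these inputs and fire nowhere else. So one of them has error at most $1/2-1/(2n)$. For $w=0$ a constant perceptron makes no error.

The rule therefore achieves $\langle h,\chi_w\rangle\ge1/(2n)$ with probability at least $1/2$. Hence $\mathbb E|\langle h,\chi_w\rangle|\ge\varepsilon$, and Theorem 3.2 applies. ■

### 3.2. Learning from single examples with noise

A *noisy online rule* chooses in each step, as a function of its history, a number $\sigma>0$ and a map $U:Z\times\{-1,1\}\to\mathbb R^p$ with $\|U\|\le\sigma$ everywhere. It then observes only $U(\mathbf z,f(\mathbf z))+\sigma G$. Here $\mathbf z$ is a fresh random input and $G$ is a fresh standard Gaussian vector. The dimension $p$ is arbitrary.

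**Theorem 3.4.** *After $T$ steps a noisy online rule satisfies*

$$\mathbb E\,|\langle h,\chi_w\rangle|\le(1+4T)\,n^{-\kappa(\gamma)/2}.$$

**Proof.** Fix a history and rescale so that $\sigma=1$. Let $\rho_{\mathbf z,o}$ be the density of $U(\mathbf z,o)+G$, and let $p_w$ be the density of the observation. Put $p_*=\mathbb E_{\mathbf z,o}\,\rho_{\mathbf z,o}$, where $o$ is an independent fair sign.

For $y\in\mathbb R^p$ we have $p_w(y)-p_*(y)=\langle g_y,\chi_w\rangle$ with $g_y(\mathbf z)=\mathbb E_o[o\,\rho_{\mathbf z,o}(y)]$. By (3) and Jensen's inequality,

$$\mathbb E_w\int\frac{(p_w-p_*)^2}{p_*}\ \le\ 2^{-m}\,\mathbb E_{\mathbf z,o}\int\frac{\rho_{\mathbf z,o}^2}{p_*}\ \le\ 2^{-m}\,\mathbb E_{\mathbf z,o}\,\mathbb E_{\mathbf z',o'}\int\frac{\rho_{\mathbf z,o}^2}{\rho_{\mathbf z',o'}} .$$

The last integral equals $\exp\big(\|U(\mathbf z,o)-U(\mathbf z',o')\|^2\big)\le e^4$. By the Cauchy–Schwarz inequality the expected total variation distance is at most $\frac12e^22^{-m/2}\le4\cdot2^{-m/2}$. Now apply Lemma 3.1. ■

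### 3.3. Consequences for the p-delta rule

Let the p-delta rule train $n'$ perceptrons, where $n'$ may exceed $n$. For an example $(\mathbf z,o)$ it selects for each $i$ an increment $\boldsymbol\delta_i\in\{\mathbf 0,\pm\mathbf z,\pm\mu\mathbf z\}$, as a function of the example and the current weights. It adds $\eta\boldsymbol\delta_i$ to $\boldsymbol\alpha_i$ and normalizes. In the batch version, which Auer et al. used in their experiments, the increments of a whole epoch are combined before the weights change. Put $\bar\mu=\max\{1,\mu\}$.

**Corollary 3.5.** *Choose the width $n'$, the initial weights and the parameter schedule of the p-delta rule in any way that does not depend on the target. Suppose that the rule reaches expected error at most $1/4$ for each of the targets in Corollary 2.2.*

*(a) If it runs in batch mode on $Z$, and each coordinate of the mean of $\boldsymbol\delta_i/\bar\mu$ is randomly rounded to precision $\tau$, then the number of epochs is at least*

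$$\frac{\tau}{n'd}\left(\tfrac12n^{\kappa(\gamma)/2}-1\right).$$

*(b) If it runs online on uniform random examples, and independent Gaussian noise of standard deviation at least $\eta\bar\mu\sqrt{n'}$ is added to each weight before each normalization, then the number of steps is at least $\frac18n^{\kappa(\gamma)/2}-\frac14$.*

**Proof.** In (a) each epoch uses $n'd$ averages, so Theorem 3.2 applies. In (b) the vector $\eta(\boldsymbol\delta_1,\dots,\boldsymbol\delta_{n'})$ has norm at most $\eta\bar\mu\sqrt{n'}$. The new weights are a function of the old weights and the noisy version of this vector, so Theorem 3.4 applies. ■

The noise in (b) is large compared with one update. Over $1/\eta$ steps, however, the required noise adds up to a standard deviation of only $\bar\mu\sqrt{\eta n'}$ per weight, which tends to zero with the learning rate.

## 4. Further analysis of the exponent

### 4.1. Relationship to support vector machines

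Let $\Phi$ map $Z$ into the unit ball of a Hilbert space. We say that $\Phi$ *represents $f$ with norm $M$* if some $\boldsymbol\theta$ with $\|\boldsymbol\theta\|\le M$ satisfies $f(\mathbf z)\,\boldsymbol\theta\cdot\Phi(\mathbf z)\ge1$ for all $\mathbf z\in Z$. A support vector machine with this feature map then has margin at least $1/M$.

**Theorem 4.1.** *(a) If a feature map represents all targets of Corollary 2.2 with norm $M$, then $M\ge n^{\kappa(\gamma)/2}$.*

*(b) Let $n\ge2$ and $0<\gamma\le1$. The feature map $\Phi(\mathbf z)=(2^{-(j+1)/2}\mathbf z^{\otimes j})_{j\ge0}$ represents every parallel perceptron with $n$ perceptrons and clear margin $\gamma$ with norm $n^{O(1/\gamma)}$. It represents every disjunctive one with norm $n^{O(1/\sqrt\gamma)}$.*

Part (a) applies the known margin bound for parities (Forster, 2002) to our construction. Part (b) is known in substance. It combines the kernel of Shalev-Shwartz et al. (2011) with polynomials from Klivans and Servedio (2008) and from Diakonikolas, Gopalan, Jaiswal, Servedio, and Viola (2010). We include the proof so that both sides of the comparison can be checked.

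**Proof.** (a) Averaging the defining inequality over $\mathbf z$ gives $\|\mathbb E_{\mathbf z}[\chi_w\Phi]\|\ge1/M$ for every $w$. By Parseval's identity the squares of these $2^m$ norms sum to $\mathbb E\|\Phi\|^2\le1$. Hence $M^2\ge2^m$.

(b) We have $\|\Phi(\mathbf z)\|^2=1/(2-\|\mathbf z\|^2)\le1$. Let $P(t)=\sum_jp_jt^j$ have degree $r$ and satisfy $|P|\le1$ on $[-1,1]$. For a unit vector $\boldsymbol\alpha$ we can write $P(\boldsymbol\alpha\cdot\mathbf z)=\boldsymbol\theta\cdot\Phi(\mathbf z)$ with $\|\boldsymbol\theta\|^2=2\sum_j2^jp_j^2$. This is twice the mean of $|P|^2$ on the complex circle of radius $\sqrt2$. On that circle Bernstein's growth inequality gives $|P|\le(\sqrt2+\sqrt3)^r$. Therefore

$$\|\boldsymbol\theta\|\le\sqrt2\cdot4^r.\tag{4}$$

*Case 1: disjunctive votes.* Let $P(t)=T_r(1+\gamma+t)$, where $T_r$ is the Chebyshev polynomial. Then $|P|\le1$ on $[-1,-\gamma]$, and $|P|\le6^r$ on $[-1,1]$. On $[\gamma,1]$ we have $P\ge\frac12(1+2\sqrt\gamma)^r$, which is at least $3n$ for some $r=O(\log n/\sqrt\gamma)$.

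Consider $\sum_iP(\boldsymbol\alpha_i\cdot\mathbf z)-(n+1)$, where the sum runs over the $\lfloor n/2\rfloor+1$ perceptrons that decide the vote. This is at most $-1$ if none of them fires, and at least $1$ otherwise. By (4) the corresponding weight vector has norm $O(n\,24^r)=n^{O(1/\sqrt\gamma)}$.

*Case 2: general votes.* By Jackson's theorem some polynomial $J$ of degree $O(1/\gamma)$ is within $1/4$ of $\frac34\max\{-1,\min\{1,t/\gamma\}\}$ on $[-1,1]$. Thus $|J|\le1$ on $[-1,1]$, and $J(t)\operatorname{sign}t\ge1/2$ for $\gamma\le|t|\le1$.

For odd $\ell$ let $P(t)$ be the expected majority of $\ell$ independent signs with mean $J(t)$. This is a polynomial of degree $O(\ell/\gamma)$ with $|P|\le1$ on $[-1,1]$. By Hoeffding's inequality, $|P(t)-\operatorname{sign}t|\le2e^{-\ell/8}$ for $\gamma\le|t|\le1$. Choose $\ell=O(\log n)$ so that this is at most $1/(4n)$.

Then $2+4\sum_{i=1}^nP(\boldsymbol\alpha_i\cdot\mathbf z)$ is at least $1$ when the output is $1$, and at most $-1$ otherwise. By (4) the corresponding weight vector has norm $n^{O(1/\gamma)}$. ■

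### 4.2. The cost is polynomial exactly for constant margins

Let $Q(n,\gamma)$ be the infimum of all $Q$ with the following property. For every finite set $Z$ in a unit ball there is a rule that uses $q$ averages of precision $\tau$, with $q/\tau\le Q$, and has expected error at most $1/4$. This must hold for every distribution on $Z$ and every target computed by a parallel perceptron with $n$ perceptrons and clear margin $\gamma$ on $Z$. Define $Q_\vee(n,\gamma)$ in the same way for disjunctive targets.

**Theorem 4.2.** *For $0<\gamma\le\gamma_0$ and $n\ge1/\gamma$,*

$$\tfrac12n^{\kappa(\gamma)/2}-1\le Q_\vee(n,\gamma)\le n^{O(1/\sqrt\gamma)},\qquad Q_\vee(n,\gamma)\le Q(n,\gamma)\le n^{O(1/\gamma)} .$$

*The upper bounds hold for all $n\ge2$ and $0<\gamma\le1$. For any sequence $\gamma_n\in(0,1]$, the cost $Q(n,\gamma_n)$ is bounded by a polynomial in $n$ if and only if $\inf_n\gamma_n>0$.*

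**Proof.** The lower bound is Theorem 3.2. For the upper bounds it suffices, by Theorem 4.1(b), to learn at cost $O(M^3)$ any target $f$ that $\Phi$ represents with norm $M\ge1$. We use the standard device of boosting random hyperplanes.

We may assume that $\boldsymbol\theta$ lies in the span of $\Phi(Z)$. Start with $F_0=0$. In round $t=0,\dots,q-1$, draw a standard Gaussian vector $\mathbf g$ in this span and put $h_t(\mathbf z)=\operatorname{sign}(\mathbf g\cdot\Phi(\mathbf z))$. Request the average

$$s_t=\mathbb E_{\mathbf z}[\omega_tfh_t],\qquad\text{where }\omega_t=\frac1{1+e^{fF_t}} .$$

With the answer $\hat s_t$, set $F_{t+1}=F_t+\hat s_th_t$. At the end, output $\operatorname{sign}F_t$ for a uniformly random $t<q$.

Let $\varepsilon_t$ be the error of $\operatorname{sign}F_t$. Then $\mathbb E_{\mathbf z}\omega_t\ge\varepsilon_t/2$. The Gaussian identity

$$\mathbb E_{\mathbf g}[(\mathbf g\cdot\boldsymbol\theta)\,h_t(\mathbf z)]=\sqrt{2/\pi}\ \frac{\boldsymbol\theta\cdot\Phi(\mathbf z)}{\|\Phi(\mathbf z)\|}$$

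gives $\mathbb E_{\mathbf g}[(\mathbf g\cdot\boldsymbol\theta)s_t]\ge\sqrt{2/\pi}\,\varepsilon_t/2$. By the Cauchy–Schwarz inequality, $\mathbb E_{\mathbf g}s_t^2\ge\varepsilon_t^2/(2\pi M^2)$.

The potential $\Lambda_t=\mathbb E_{\mathbf z}\ln(1+e^{-fF_t})$ is nonnegative and starts at $\ln2$. The second derivative of $\ln(1+e^{-y})$ is at most $1$, so

$$\Lambda_{t+1}-\Lambda_t\le-\hat s_ts_t+\tfrac12\hat s_t^2=\tfrac12\big((\hat s_t-s_t)^2-s_t^2\big)\le\tfrac12(\tau^2-s_t^2).$$

Summing over $t$ yields

$$\frac1q\sum_{t<q}\mathbb E\,\varepsilon_t^2\le2\pi M^2\left(\frac{2\ln2}q+\tau^2\right).$$

For $q=\lceil400M^2\rceil$ and $\tau=1/(20M)$ this is below $1/16$. So the expected error is at most $1/4$, and $q/\tau=O(M^3)$.

If $\inf_n\gamma_n>0$, the upper bound is polynomial. Otherwise $\gamma_n'=\max\{\gamma_n,1/n\}$ tends to zero along a subsequence. We have $Q(n,\gamma_n)\ge Q(n,\gamma_n')$, and $\kappa(\gamma'_n)\to\infty$ along that subsequence. The lower bound therefore excludes every polynomial. ■

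## 5. Discussion

A clear margin makes the number of examples for a parallel perceptron nearly linear in $n$. We have shown that it does not do the same for the cost of learning from averages, which is a power of $n$ whose exponent grows as the margin shrinks. The lower bound places no limit on communication inside the network. So it cannot be avoided by replacing the broadcast signal of the p-delta rule with more detailed error signals, as long as the resulting updates are averages of limited precision.

The result has three limitations. First, the constants from the class field tower are enormous. Our bounds exclude a general convergence theorem for the rules considered, but they say nothing about a particular setting such as the value $\gamma=0.05$ in the experiments of Auer et al.

Second, the restriction on precision or noise is essential for our targets. An algorithm with exact access to single examples can decode $x$ from $\mathbf z(x)$ and find $w$ by Gaussian elimination. We prove no lower bound for such algorithms, or for the p-delta rule with exact arithmetic and no noise.

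Third, the exponent is determined up to a logarithmic factor only for disjunctive votes. For general votes it lies between $\gamma^{-1/2}/\log(1/\gamma)$ and $\gamma^{-1}$, up to constant factors. By Theorem 4.2, any example with an exponent of larger order than $\gamma^{-1/2}$ must use the majority for more than a disjunction.

## Appendix A. Representatives with bounded conjugates

**Lemma A.1.** *Every class of $\mathcal O/2\mathcal O$ contains an element $a$ with $\|a\|_\infty\le42\Delta$.*

**Proof.** Let $R=21\Delta$ and

$$\Psi(y)=\prod_{s=1}^NR^{-1}\max\{0,\,1-|y_s|/R\}.$$

Its Fourier transform is $\hat\Psi(\xi)=\prod_s\big(\sin(\pi R\xi_s)/(\pi R\xi_s)\big)^2$, with $\hat\Psi(0)=1$.

For nonzero $\xi\in\mathcal O^*$ put $\lambda=\Delta\xi$. By (P3), $\prod_s|\lambda_s|\ge1$. We have $\pi R\ge64\Delta$, and $\min\{1,t^{-2}\}\le t^{-1/2}\min\{1,t^{-3/2}\}$ for $t>0$. Hence

$$0\le\hat\Psi(\xi)\le\prod_s\min\{1,(64|\lambda_s|)^{-2}\}\le8^{-N}\prod_s\min\{1,|\lambda_s|^{-3/2}\}.$$

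Again by (P3), two distinct points of $\Delta\mathcal O^*$ differ by at least $1$ in some coordinate. So each integer translate of $[0,1)^N$ contains at most one of them. Summing over these cubes gives

$$\sum_{\xi\in\mathcal O^*\setminus\{0\}}\hat\Psi(\xi)\le8^{-N}\Big(2+2\sum_{j\ge1}j^{-3/2}\Big)^N<1,$$

because $\sum_{j\ge1}j^{-3/2}<3$.

The function $y\mapsto\sum_{b\in\mathcal O}\Psi(y+b)$ is continuous and periodic with respect to $\mathcal O$. Its Fourier coefficients are the numbers $\hat\Psi(\xi)$, $\xi\in\mathcal O^*$, divided by the covolume of $\mathcal O$. They are absolutely summable, and the constant term exceeds the sum of all the others. So the function is positive everywhere.

Consequently every $y\in\mathbb R^N$ has some $b\in\mathcal O$ with $\|y+b\|_\infty<R$. Given $a'\in\mathcal O$, apply this to $y=a'/2$ and take $a=a'+2b$. ■

## References

Aaronson, S., & Wigderson, A. (2009). Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, *1*(1).

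Abbe, E., & Sandon, C. (2020). On the universality of deep learning. In *Advances in neural information processing systems 33*.

Anthony, M. (2007). On the generalization error of fixed combinations of classifiers. *Journal of Computer and System Sciences*, *73*(5), 725–734.

Attias, I., & Kontorovich, A. (2024). Fat-shattering dimension of k-fold aggregations. *Journal of Machine Learning Research*, *25*. arXiv:2110.04763.

Auer, P., Burgsteiner, H., & Maass, W. (2008). A learning rule for very simple universal approximators consisting of a single layer of perceptrons. *Neural Networks*, *21*, 786–795.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., & Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC*.

Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R. A., & Viola, E. (2010). Bounded independence fools halfspaces. *SIAM Journal on Computing*, *39*(8).

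Diakonikolas, I., Kane, D. M., & Manurangsi, P. (2019). Nearly tight bounds for robust proper learning of halfspaces with a margin. In *Advances in neural information processing systems 32*.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, *65*(4).

Goel, S., & Klivans, A. R. (2019). Learning neural networks with two nonlinear layers in polynomial time. In *Proceedings of COLT*.

Goh, M. K., & Hatami, H. (2026). Communication complexity of point-line incidences over the reals. Preprint (cited from memory).

Golod, E. S., & Shafarevich, I. R. (1964). On the class field tower. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, *28*, 261–272.

Gottlieb, L.-A., Kaufman, E., Kontorovich, A., & Nivasch, G. (2022). Learning convex polyhedra with margin. *IEEE Transactions on Information Theory*, *68*. arXiv:1805.09719.

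Guruswami, V. (2003). Constructions of codes from number fields. *IEEE Transactions on Information Theory*, *49*(3).

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, *45*(6).

Klivans, A. R., & Servedio, R. A. (2008). Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, *74*(1).

Klivans, A. R., & Sherstov, A. A. (2007). Unconditional lower bounds for learning intersections of halfspaces. *Machine Learning*, *69*.

Lenstra, H. W., Jr. (1986). Codes from algebraic number fields. In *Mathematics and computer science II*. North-Holland.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Proceedings of the symposium on the mathematical theory of automata*.

Patel, S., & Vempala, S. (2026). Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

Roquette, P. (1967). On class field towers. In J. W. S. Cassels & A. Fröhlich (Eds.), *Algebraic number theory* (Chapter IX). Academic Press.

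Rubinstein, A. (2018). Hardness of approximate nearest neighbor search. In *Proceedings of STOC*.

Shalev-Shwartz, S., Shamir, O., & Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, *40*(6).

Tiegel, S. (2024). Improved hardness results for learning intersections of halfspaces. In *Proceedings of COLT*.
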